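# Embedding Inference at Low Rank for Consistent Structured Multilabel Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Implication and mutual exclusion constraints on labels can be embedded in a score model, so that prediction needs no inference. Such models are made scalable by reducing their rank, and we ask whether they can then still learn the optimal predictor. Consider Hamming loss on $\ell$ labels with acyclic implications and pairwise exclusions, and suppose each target contains at most $d$ pairwise incomparable labels. This is automatic when $d$ is the VC dimension of the legal labellings. We construct a convex training loss in $O(d\log^2\ell)$ dimensions for which thresholding one affine score per label always gives a legal labelling and is Bayes consistent for every distribution on such targets. Any consistent convex loss needs $d$ dimensions if the bound $d$ is attained. A sum of convex margin losses of affine label scores needs all $\ell$ dimensions, provided every label can occur. Our loss is the value of a polynomial size linear program and has a linear regret bound. The constant in that bound is exponential in the depth $h$ of the hierarchy. It becomes $O(dh)$ in $O(dh\log\ell)$ dimensions, or an absolute constant if the decoder may solve one linear program.

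## 1 Introduction

Large label sets usually come with logical structure: some labels imply others, and some cannot occur together. The standard way to respect this structure is to run inference over a hierarchy and exclusion (HEX) graph for each input [11]. Mirzazadeh, Ravanbakhsh, Ding and Schuurmans [19] showed that convex constraints on an embedding can take the place of this computation. Under their constraints, prediction becomes labelwise thresholding and structured large margin training becomes a sum of labelwise hinge losses. To make training scale, they seek an embedding of low rank. They do not address whether the result is statistically consistent.

In this paper we determine, up to logarithmic factors, the rank that consistency for Hamming loss requires. The relevant parameter is the *width* of a target, meaning the largest number of its labels of which none implies another. In a tree taxonomy this is the number of most specific tags. For an arbitrary HEX graph with targets of width at most $d$, and $\ell$ labels that can occur in such targets, we obtain the following.

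- Inference can be removed from prediction in dimension $O(d\log^2\ell)$, while keeping convex training, legality of every prediction, and Bayes consistency (Corollary 7). The dimension does not depend on depth or treewidth, and no noise condition is needed.
- Training with labelwise convex margin losses of affine scores is inconsistent in every dimension below $\ell$, however the scores are decoded (Theorem 9).
- Every consistent convex loss needs dimension $d$ if some target has width $d$. Losses that reproduce Hamming loss exactly, as ours does, can need $\Omega(d\log(\ell/d))$ (Proposition 10). Without implications our construction matches this bound.

Thus the two simplifications in [19], labelwise prediction and labelwise training, can differ exponentially in the rank they require. The construction has two new ingredients. First, every partial order has a partition into chains such that each ancestor-closed set of width $d$ meets only $O(d\log\ell)$ of them. Second, a symmetrization argument shows that an $\ell_1$ loss on sparse targets can be compressed without changing its optimal risk, even when the mean target is dense.

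Earlier work on small output layers falls into two groups. The first concerns what can be *represented*. Grivas et al. [16] make all $d$-sparse labellings attainable in $2d+1$ dimensions. Gokhale et al. [15] represent reachability in hierarchies of treewidth $\tau$ in $O(\tau\log\ell)$ dimensions. Chalopin, Chepoi and Knauer [6] realize the legal labellings of any HEX graph as the sign patterns of a convex set in $\mathbb R^\ell$, and ask how this dimension relates to the VC dimension. These results do not concern what a training loss converges to under noise.

The second group concerns learning. Hsu et al. [17] compress sparse label vectors to $O(d\log\ell)$ dimensions, but their regret bound has an additive error unless the conditional mean is itself sparse. For exact consistency, the general theory of convex calibration dimension [20] gives dimension $\ell$ for Hamming loss. The closest results are those of Ramaswamy, Tewari and Agarwal. They give a $\lceil\log_2\ell\rceil$-dimensional loss for classification with abstention [22], and reduce tree distance loss to one abstention problem per level [21]. Both settings correspond to $d=1$. Corro [9] shows a different inconsistency of separable losses, concerning prediction of the most probable structure.

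We do not study losses other than Hamming loss, or the approximation error of particular input features.

## 2 Background

**Multilabel Prediction** We identify a labelling $y\in\{0,1\}^\ell$ with its set of true labels. A HEX graph consists of acyclic implications and pairwise exclusions. Write $i\prec j$ if $j$ implies $i\neq j$, directly or transitively, and let $D_j=\{i:i\preceq j\}$. A *down-set* is a set that contains $D_j$ whenever it contains $j$. A labelling is *legal* if it is a down-set containing no exclusive pair.

The *depth* $h$ is the largest size of a chain. The *width* of a set is the largest size of an antichain in it. By Dilworth's theorem [12], a set of width $d$ can be partitioned into $d$ chains.

Fix $d\ge1$, and let the set $\mathcal Y_d$ of *targets* consist of the legal labellings of width at most $d$. Any antichain inside a legal labelling is shattered by the down-closures of its subsets. Conversely, a shattered set is an antichain inside a legal labelling. So the largest width of a legal labelling equals the VC dimension of the legal labellings, and this choice of $d$ places no restriction on the targets.

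If $D_j\notin\mathcal Y_d$, then no target contains $j$ or any label implying $j$. We delete such labels and always predict them false. Throughout, therefore, $D_j\in\mathcal Y_d$ for all $j$, and we assume $\ell\geq 2$.

Let $p$ be a distribution of $t\in\mathcal Y_d$, with marginals $p_j=\Pr[t_j=1]$. The labelling
$$y^*=\{j:p_j>1/2\}$$
is legal. For any $w\in[0,1]^\ell$,
$$\operatorname{reg}_p(w):=\mathbb E\|w-t\|_1-\mathbb E\|y^*-t\|_1=\sum_j|2p_j-1|\,|w_j-y^*_j|. \tag{1}$$
Hence $y^*$ minimizes expected Hamming loss. A labelling is optimal exactly when it agrees with $y^*$ wherever $p_j\ne1/2$.

**Surrogate Losses** A *surrogate of dimension $m$* consists of a compact convex set $K\subset\mathbb R^m$ and losses $L(\cdot,t)$ on $K$, for $t\in\mathcal Y_d$. Each loss is the restriction of a finite convex function on $\mathbb R^m$. Training selects an embedding $\mu:\mathcal X\to K$, and a *decoder* $\hat y:K\to\{0,1\}^\ell$ turns it into predictions. Put
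$$\operatorname{reg}^L_p(z)=\mathbb E L(z,t)-\min_{z'\in K}\mathbb E L(z',t).$$

The surrogate and decoder are *calibrated* if, for every $p$, $\operatorname{reg}^L_p(z_n)\to0$ implies $\operatorname{reg}_p(\hat y(z_n))\to0$. This is the pointwise form of Bayes consistency [20]. They have *regret constant* $C$ if
$$\operatorname{reg}_p(\hat y(z))\le C\operatorname{reg}^L_p(z)\qquad\text{for all }p\text{ and all }z\in K. \tag{2}$$
Averaging (2) over inputs bounds the excess Hamming risk of any embedding by $C$ times its excess surrogate risk.

Following the idea of embedding a discrete loss [14], call a surrogate *exact* if two conditions hold:

- $\min_z\mathbb EL(z,t)=\mathbb E\|y^*-t\|_1$ for every $p$;
- each $y\in\mathcal Y_d$ has a point $z_y\in K$ with $L(z_y,t)=\|y-t\|_1$ for all $t\in\mathcal Y_d$.

## 3 Embedding Label Constraints

A target of small width can contain many labels. We first make the targets sparse, and then define the scores, the constraints and the loss.

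### 3.1 Chain Representation

If the labels are partitioned into chains, a down-set meets each chain in a prefix, so it can be stored as a list of prefix lengths [18]. We want few of these lengths to be nonzero. For paths in a rooted tree, the heavy path decomposition achieves this [24]. The next result covers all partial orders.

**Theorem 1** *Every partial order on $\ell$ elements has a partition into chains such that, simultaneously for all $d\geq1$, every down-set of width at most $d$ meets at most $2d\log_2(4\ell)$ chains.*

*Proof:* Call a set $I$ *attachable* if there is an injection $\pi$ from $I$ into the ground set with $\pi(j)\prec j$ for all $j\in I$. The attachable sets are the independent sets of a transversal matroid [13]. The links $\pi(j)\to j$ partition the ground set into chains, whose first elements form the complement $B$ of $I$. A down-set $y$ meets exactly $|B\cap y|$ of these chains. Let $\mathcal B$ be the family of complements of maximal attachable sets. These are the bases of the dual matroid.

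*Step 1: a fractional solution.* We claim that some $\xi\in\operatorname{conv}\{\mathbf 1_B:B\in\mathcal B\}$ satisfies
$$\sum_{j\in C}\xi_j\le1+\ln\ell\qquad\text{for every chain }C. \tag{3}$$
By the minimax theorem, it suffices to take any distribution on chains, with marginals $\lambda_j=\Pr[j\in C]$, and find $B\in\mathcal B$ with $\sum_{j\in B}\lambda_j\le1+\ln\ell$.

A chain meets an antichain at most once, so every antichain has total $\lambda$-weight at most 1. Hence $S_\theta=\{j:\lambda_j\ge\theta\}$ has width at most $\min(\ell,1/\theta)$. Partition $S_\theta$ into at most that many chains and link consecutive elements. This gives an attachable subset of $S_\theta$ omitting at most $\min(\ell,1/\theta)$ of its elements.

Now build a maximal attachable set $I$ greedily, in order of nonincreasing $\lambda_j$. For every $\theta$, the set $I\cap S_\theta$ is a maximal, and therefore maximum, independent subset of $S_\theta$. So the complement $B$ of $I$ satisfies
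$$\sum_{j\in B}\lambda_j=\int_0^1|B\cap S_\theta|\,d\theta\le\int_0^1\min(\ell,1/\theta)\,d\theta=1+\ln\ell .$$

*Step 2: rounding.* Given a convex combination $\xi$ of bases of a matroid, swap rounding [7] produces a random base $B$ with $\Pr[T\subseteq B]\le\prod_{j\in T}\xi_j$ for every set $T$. If $y$ has width at most $d$, then Dilworth's theorem and (3) give
$$\mathbb E\,2^{|B\cap y|}=\sum_{T\subseteq y}\Pr[T\subseteq B]\le\prod_{j\in y}(1+\xi_j)\le(e\ell)^d .$$
A down-set is determined by its maximal elements, so at most $\ell^d$ nonempty down-sets have width at most $d$. By Markov's inequality, the probability that one of them has $2^{|B\cap y|}>(4\ell)^{2d}$ is at most $(e/16)^d$. The sum over $d\ge1$ is less than $1/4$. ∎

For the rest of Sections 3 and 4, fix any partition of the labels into chains $C_1,\dots,C_n$, together with positive integers $g$ and $b\le k$ such that:

- every chain has at most $g$ labels;
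- every target meets at most $k$ chains;
- every $D_j$ meets at most $b$ chains.

Define the linear map $c:\mathbb R^\ell\to\mathbb R^n$ by $c_a(w)=\sum_{j\in C_a}w_j$. For a down-set $y$, let $S(y)$ be the support of $c(y)$.

### 3.2 Score Model

Choose a matrix $\Phi\in\mathbb R^{m_0\times n}$ of full row rank with the *null space property*
$$\|v_S\|_1\le\tfrac18\|v_{S^c}\|_1\qquad\text{whenever }\Phi v=0\text{ and }|S|\le8k. \tag{4}$$
This is possible with $m_0=O(k\log(2+\ell/k))$. If $n\le16k$, take the identity. Otherwise a normalized random sign matrix with this many rows has restricted isometry constant $\delta_{16k}\le1/13$ with probability at least $3/4$ [1]. The inequality in (4) then holds with constant $\sqrt2\,\delta_{16k}/(1-\delta_{16k})<1/8$ [4]. Redundant rows can be dropped.

We also need the standard dual form of (4); compare the certificates in [5].

**Lemma 2** *If $|S|\le8k$ and $\zeta\in[-1,1]^S$, there is a vector $u$ with $(\Phi^\top u)_S=\zeta$ and $\|(\Phi^\top u)_{S^c}\|_\infty\le1/8$.*

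*Proof:* By (4), the map $v_{S^c}\mapsto-\langle\zeta,v_S\rangle$, for $v\in\ker\Phi$, is a well defined linear functional of norm at most $1/8$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem it is represented by some $\zeta'\in[-1/8,1/8]^{S^c}$. The vector $(\zeta,\zeta')$ is orthogonal to $\ker\Phi$, so it lies in the range of $\Phi^\top$. ∎

Set $\beta=6b$ and $M=2\beta^g$. For $u\in\mathbb R^{m_0}$ define the affine functions
$$r(u)=\mathbf 1-\Phi^\top u,\qquad s_j(u)=2-\frac1b\sum_{a\in S(D_j)}\beta^{\,c_a(D_j)}\,r_a(u). \tag{5}$$
Geometric spacing along linear orders also appears in representations of convex geometries [23].

**Lemma 3** *For every legal $y$ with $|S(y)|\le8k$ there is a vector $u_y$ with $r(u_y)\ge0$ such that*
$$1\le s_j(u_y)\le2\quad(j\in y),\qquad 1-M\le s_j(u_y)\le-3\quad(j\notin y).$$

*Proof:* Apply Lemma 2 with $S=S(y)$ and $\zeta_a=1-\beta^{-c_a(y)}$. Then $r_a=\beta^{-c_a(y)}$ on $S(y)$, and $r_a\in[7/8,9/8]$ elsewhere. The sum in (5) therefore has at most $b$ terms, all positive.

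If $j\in y$, then $D_j\subseteq y$, so each term is at most 1.

If $j\notin y$, the chain $C_a$ containing $j$ has $c_a(D_j)\ge c_a(y)+1$. Its term is at least $7\beta/8>5b$, which gives $s_j\le-3$. Every term is at most $9\beta^g/8$, which gives $s_j\ge1-M$. ∎

### 3.3 Constraints and Training Loss

Let $\mathcal P$ be the set of pairs $(u,w)\in\mathbb R^{m_0}\times[0,1]^\ell$ satisfying
$$r(u)\ge0,\qquad w_i+w_j\le1\ \text{ for each exclusive pair }\{i,j\}, \tag{6}$$
$$1-M(1-w_j)\le s_j(u)\le5w_j-3\quad\text{for each }j. \tag{7}$$
These constraints bound every $r_a(u)$, and hence bound $u$, so $\mathcal P$ is a polytope. Define the domain and the loss by
$$K=\{(u,\Phi c(w)):(u,w)\in\mathcal P\}\subset\mathbb R^{2m_0},$$
$$L\big((u,\bar u),t\big)=\min\{\|w-t\|_1:(u,w)\in\mathcal P,\ \Phi c(w)=\bar u\}. \tag{8}$$
The objective is affine in $w\in[0,1]^\ell$, so (8) is a linear program. Its value is a maximum of finitely many affine functions on $K$. The vector $w$ is internal to the loss and is not an output of the model.

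At $z=(u,\bar u)$, prediction is labelwise:
$$\hat y(z)=\{j:s_j(u)>0\}. \tag{9}$$

**Proposition 4** *The labelling $\hat y(z)$ is legal for every $z\in K$. Every legal $y$ with $|S(y)|\le8k$ has a point $z_y\in K$ with $\hat y(z_y)=y$ and $L(z_y,t)\le\|y-t\|_1$ for all $t$.*

*Proof:* If $i\prec j$, then $c(D_i)\le c(D_j)$ coordinatewise. Since $r(u)\ge0$, this gives $s_j(u)\le s_i(u)$, so implications hold. By (7), $s_j(u)>0$ forces $w_j>3/5$, so exclusions follow from (6).

For the second claim, Lemma 3 shows that $(u_y,y)\in\mathcal P$. Take $z_y=(u_y,\Phi c(y))$. ∎

## 4 Properties

We now show that minimizing (8) leads to optimal predictions. The difficulty is that each target chooses its own preimage $w$ of the same compressed vector. This freedom could make a poor embedding appear good for many targets at once.

### 4.1 Risk Under Compression

Fix a distribution $p$ on $\mathcal Y_d$ and a point $z\in K$. For each target $t$, let $w^t$ attain the minimum in (8), and put $c^t=c(w^t)$. Let
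$$q_a=\Pr[a\in S(t)],\qquad H=\{a:q_a>1/3\}.$$
Since $\sum_aq_a\le k$, we have $|H|\le3k$. Also, $q_a$ is the marginal of the first label of $C_a$. Hence $S(y^*)=\{a:q_a>1/2\}$, and this set has at most $2k$ elements.

**Lemma 5** *There are numbers $\kappa_j(t)\ge0$ with $\mathbb E\kappa_j(t)=|2p_j-1|$ such that $A_t=\sum_j\kappa_j(t)\,|w^t_j-y^*_j|$ satisfies*
$$\sum_{a\notin H\cup S(t)}c^t_a\le2A_t, \tag{10}$$
$$\mathbb EL(z,t)-\mathbb E\|y^*-t\|_1\ge\tfrac12\,\mathbb EA_t. \tag{11}$$

*Proof:* *Step 1: balanced signs.* For each chain let
$$\pi_a^-=\Pr[c_a(t)<c_a(y^*)],\qquad \pi_a^+=\Pr[c_a(t)>c_a(y^*)].$$
Both $t$ and $y^*$ meet $C_a$ in prefixes, so the definition of $y^*$ gives $\pi_a^-<1/2$ and $\pi_a^+\le1/2$. Define
$$\sigma_a(t)=\begin{cases}+1&\text{if }c_a(t)<c_a(y^*),\\ -1&\text{if }c_a(t)>c_a(y^*),\\ (\pi_a^+-\pi_a^-)/(1-\pi_a^+-\pi_a^-)&\text{otherwise.}\end{cases}$$
Then $|\sigma_a(t)|\le1$ and $\mathbb E\sigma_a(t)=0$.

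Suppose $a\notin S(t)$. If $q_a\le1/2$, then $\sigma_a(t)=q_a/(1-q_a)\le2q_a$. If $q_a>1/2$, then $|\sigma_a(t)|\le1\le2q_a$. Adding the at most $k$ chains in $S(t)$ gives
$$\|\sigma(t)\|_\infty\le1,\qquad\|\sigma(t)\|_1\le3k. \tag{12}$$

*Step 2: the weights.* For $j\in C_a$ put
$$\kappa_j(t)=(1-2y^*_j)\,(1-2t_j-\sigma_a(t)).$$
If $t_j=y_j^*$, this equals $1\pm\sigma_a(t)\ge0$. If $t_j\neq y^*_j$, the prefix property gives $\sigma_a(t)=1-2t_j$, so it equals 0. Its mean is $(1-2y_j^*)(1-2p_j)=|2p_j-1|$.

If $a\notin H\cup S(t)$, then every $j\in C_a$ has $t_j=y^*_j=0$ and $\kappa_j(t)=1-q_a/(1-q_a)\ge1/2$. This proves (10).

Since $w^t_j-y^*_j=(1-2y^*_j)|w^t_j-y^*_j|$, we also have the identity
$$L(z,t)-\|y^*-t\|_1=\sum_j(1-2t_j)(w^t_j-y^*_j)=A_t+\langle\sigma(t),c^t-c(y^*)\rangle. \tag{13}$$

*Step 3: symmetrization.* Let $t'$ be an independent copy of $t$. As $\mathbb E\sigma(t)=0$,
$$\mathbb E\langle\sigma(t),c^t-c(y^*)\rangle=\mathbb E\langle\sigma(t),c^t-c^{t'}\rangle. \tag{14}$$
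The vector $v=c^t-c^{t'}$ lies in $\ker\Phi$, because $\Phi c^t=\Phi c^{t'}=\bar u$.

Let $S$ be the union of $H$, $S(t)$, $S(t')$ and the indices of the $\min(3k,n)$ largest values $|v_a|$. Then $|S|\le8k$. Applying (12), (4) and (10) in turn,
$$|\langle\sigma(t),v\rangle|\le\|v_S\|_1\le\tfrac18\big(\|c^t_{S^c}\|_1+\|c^{t'}_{S^c}\|_1\big)\le\tfrac14(A_t+A_{t'}).$$
So (14) is at least $-\frac12\mathbb EA_t$. Taking expectations in (13) gives (11). ∎

The error caused by compression is a fraction of $\mathbb EA_t$ itself. For this reason no additive term remains, even if all the marginals $p_j$ are nonzero.

### 4.2 Consistency of Labelwise Prediction

**Theorem 6** *The surrogate (8) is exact and has dimension $O(k\log(2+\ell/k))$. With the decoder (9) it has regret constant $4(6b)^g$.*

*Proof:* By (11), $\mathbb EL(z,t)\ge\mathbb E\|y^*-t\|_1$ on $K$. Since $|S(y^*)|\le2k$, Proposition 4 gives a point where equality holds. Hence the left side of (11) is $\operatorname{reg}^L_p(z)$.

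For $y,t\in\mathcal Y_d$, apply the same inequality to the uniform distribution on $\{y,t\}$. It gives $L(z_y,y)+L(z_y,t)\ge\|y-t\|_1$. Together with Proposition 4, this shows $L(z_y,t)=\|y-t\|_1$, so the surrogate is exact.

Now suppose $\hat y_j(z)\ne y^*_j$. Every $w^t$ satisfies (7) with the same $u$.

- If $\hat y_j=1$ and $y_j^*=0$, then $w^t_j>3/5\geq 1/M$ for all $t$.
- If $\hat y_j=0$ and $y^*_j=1$, then $1-w^t_j\ge1/M$ for all $t$.

In both cases $|w^t_j-y^*_j|\ge1/M$. By Lemma 5 and (1),
$$\operatorname{reg}^L_p(z)\ge\tfrac12\mathbb EA_t\ge\frac1{2M}\sum_{j:\hat y_j\ne y_j^*}\mathbb E\kappa_j(t)=\frac{\operatorname{reg}_p(\hat y(z))}{2M}.$$
Finally, $2M=4(6b)^g$. ∎

Choosing the partition gives the main result.

**Corollary 7** *Consider any HEX graph with $\ell$ labels and depth $h$, and targets of width at most $d$. There is an exact convex surrogate for Hamming loss whose decoder thresholds one affine score per label, is legal on the whole domain, and is calibrated. It can be chosen to have either*

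*(a) dimension $O(d\log^2\ell)$ and regret constant $4(12d\log_2(4\ell))^h$, or*

*(b) dimension $O(dh\log(2+\ell/(dh)))$ and regret constant $24\max_j|D_j|\le24dh$.*

*In particular, without implications the dimension is $O(d\log(2+\ell/d))$ and the regret constant is 24.*

*Proof:* Apply Proposition 4 and Theorem 6. For (a), use the partition of Theorem 1, with $b=k=\lfloor2d\log_2(4\ell)\rfloor$ and $g=h$. For (b), use singleton chains, with $g=1$, $k=dh$ and $b=\max_j|D_j|$. ∎

The scores can also be put in the distance form of [19]. Subtract $\eta\|u\|^2$ from each score, where $\eta>0$ is chosen so that $\eta\|u\|^2\le1/2$ on $K$. Completing the square gives scores $\gamma_j-\|\sqrt\eta\,u-\nu_j\|^2$. Legality is unaffected. The proof of Theorem 6 holds with $1/(2M)$ in place of $1/M$, so the regret constant at most doubles.

### 4.3 Decoding with One Linear Program

The dependence on depth in Corollary 7(a) comes from the affine decoder. It disappears if some computation is allowed at test time.

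**Proposition 8** *The surrogate (8) has regret constant 26 for a decoder that always returns a legal labelling. This decoder solves one linear program and then makes at most $\ell^2$ local changes.*

*Proof:* Let $w^0$ attain $L(z,\emptyset)$, and put $c^0=c(w^0)$. Then $\|c^0\|_1\le\|c^t\|_1$ for each $t$. With $v=c^0-c^t\in\ker\Phi$ and $S=H\cup S(t)$, the triangle inequality gives
$$\|v_{S^c}\|_1\le\|v_S\|_1+2\|c^t_{S^c}\|_1.$$
By (4) and (10), $\|v\|_1\le\frac{36}7A_t\le6A_t$.

Give the $i$th label of $C_a$ the value $\min(1,\max(0,c^0_a-i+1))$, and call the resulting vector $\tilde w$. Then
$$\|\tilde w-t\|_1=\|c^0-c(t)\|_1\le L(z,t)+6A_t .$$
So (11) gives $\operatorname{reg}_p(\tilde w)\le13\operatorname{reg}^L_p(z)$. By (1), rounding $\tilde w$ at $1/2$ at most doubles its regret.

It remains to repair the rounded labelling $y$. If $i\prec j$ with $j\in y$ and $i\notin y$, replace $j$ by $i$. If $y$ contains an exclusive pair $\{i,j\}$, remove both labels. These moves change the distance to a legal $t$ by $2(t_j-t_i)\le0$ and $2(t_i+t_j-1)\le0$ respectively, so they do not increase regret. Each move decreases $\sum_{j\in y}|D_j|$, which is at most $\ell^2$. When no move applies, $y$ is legal. ∎

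## 5 Lower Bounds

The loss (8) couples the labels during training. In contrast, under the constraints of [19] the structured hinge loss is a sum of labelwise hinge losses. We show that a loss of this second kind cannot be compressed at all. The argument perturbs the distribution while keeping a subgradient fixed, as in [20].

**Theorem 9** *Let $\varphi:\mathbb R\to\mathbb R$ be convex, nonincreasing and differentiable at 0, with $\varphi'(0)<0$. Let $s_1,\dots,s_\ell$ be any affine functions on a compact convex set $K\subset\mathbb R^m$, and let*
$$L(z,t)=\sum_j\varphi\big((2t_j-1)s_j(z)\big).$$
*If $m<\ell$, then no decoder makes $L$ calibrated on $\mathcal Y_d$.*

*Proof:* Let $\psi_j$ be the gradient of $s_j$. Since $m<\ell$, there is a relation $\sum_j\lambda_j\psi_j=0$ with some $\lambda_i\ne0$.

The targets $\emptyset,D_1,\dots,D_\ell$ are affinely independent. So $\operatorname{conv}\mathcal Y_d$ has nonempty interior, and some interior point $(p_j)_j$ has $p_i=1/2$. Under any distribution with these marginals, the expected loss is
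$$\sum_j\big[p_j\varphi(s_j(z))+(1-p_j)\varphi(-s_j(z))\big].$$
Let $z$ minimize it on $K$. Then there are $\alpha_j\in\partial\varphi(s_j(z))$ and $\alpha'_j\in\partial\varphi(-s_j(z))$ such that
$$G=\sum_j\big(p_j\alpha_j-(1-p_j)\alpha'_j\big)\psi_j$$
satisfies $\langle G,z'-z\rangle\ge0$ for all $z'\in K$. One of $\pm s_j(z)$ is nonpositive, so $\alpha_j+\alpha'_j\le\varphi'(0)<0$.

For small $\epsilon>0$, both vectors $p_j^\pm=p_j\pm\epsilon\lambda_j/(\alpha_j+\alpha'_j)$ are marginals of distributions on $\mathcal Y_d$. Neither perturbation changes $G$, so $z$ is optimal for both. But $p_i^+$ and $p_i^-$ lie on opposite sides of $1/2$. By (1), no decoding of $z$ is optimal for both distributions. ∎

This covers the hinge, squared hinge, logistic and exponential losses. The next bounds apply to general convex surrogates.

**Proposition 10** *(a) If some target has width $d$, every calibrated surrogate has dimension at least $d$.*

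*(b) Suppose the graph consists of $d$ groups of $q$ mutually exclusive labels, with no other constraints. Then every exact surrogate has dimension at least $d\log_5(\sqrt q/2)$.*

*Proof:* (a) Choose $2^d$ targets that shatter an antichain $J$ of size $d$. For small $\theta\in\mathbb R^J$, give them probabilities
$$p_\theta(t)=2^{-d}\Big(1+\sum_{j\in J}\theta_j(2t_j-1)\Big).$$
Label $j\in J$ then has marginal $(1+\theta_j)/2$.

Let $z$ be optimal for $p_0$, and choose subgradients $G_t\in\partial L(\cdot,t)(z)$ whose average certifies this. If $m<d$, the linear map $\theta\mapsto\sum_t(p_\theta(t)-p_0(t))G_t$ vanishes at some small $\theta\neq0$. Then $z$ is optimal for both $p_\theta$ and $p_{-\theta}$, which have no optimal labelling in common.

(b) We adapt the volume argument of Danzer and Grünbaum [10]. Consider the $q^d$ targets with one label in each group. Each differs in fewer than $d/2$ groups from at most $2^dq^{d/2}$ of them. So we can greedily select $N\ge(\sqrt q/2)^d$ targets with pairwise Hamming distances between $d$ and $2d$.

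Let $P$ be the convex hull of their points $z_y$, and put $P_y=\frac45z_y+\frac15P\subseteq P$. By convexity, $L(\cdot,y)\le2d/5$ on $P_y$. For distinct selected $y$ and $y'$, exactness for the uniform distribution on $\{y,y'\}$ gives $L(\cdot,y)+L(\cdot,y')\ge d$ on $K$. Hence the sets $P_y$ are disjoint. Comparing volumes in the affine hull of $P$ gives $N\le5^m$. ∎

Taking $d$ to be the VC dimension, Corollary 7(a) is within a factor $O(\log^2\ell)$ of the least calibrated dimension on every HEX graph. Without implications, and for $\ell/d\ge16$, Corollary 7(b) has the optimal worst case order among exact surrogates.

## 6 Efficient Implementation

Given the graph and the bound $d$, the construction takes randomized polynomial time.

The point $\xi$ of Theorem 1 can be found by linear programming. Take a fractional maximum matching $f$ in the bipartite graph of pairs $i\prec j$, and set $\xi_j=1-\sum_if_{ij}$. Impose (3) through potentials $\omega_j$ with $\xi_j\le\omega_j\le1+\ln\ell$ and $\omega_j\ge\omega_i+\xi_j$ for $i\prec j$. Decomposing $f$ into maximum matchings gives the input to swap rounding.

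The partition and the matrix $\Phi$ are both good with probability at least $1/2$. Legality of predictions holds whatever these random choices are. All coefficients in (5)–(8) have $O(g\log\ell)$ bits.

For training, let $\phi(\mathbf x)$ be a feature vector in the probability simplex of $\mathbb R^F$, and set
$$\mu(\mathbf x)=\sum_{i=1}^F\phi_i(\mathbf x)\,z_i,\qquad z_1,\dots,z_F\in K.$$
These convex constraints on the parameters place $\mu(\mathbf x)$ in $K$ for every input, including unseen ones. Minimizing the empirical loss (8) is then a single linear program of polynomial size. This holds for arbitrary exclusion graphs, although exact inference over them includes the maximum weight independent set problem. The learned embedding has $2m_0F$ parameters. A prediction costs $O(m_0(F+\ell))$ arithmetic operations followed by $\ell$ sign tests.

Theorem 1 also gives a compact format for the targets. The nonzero entries of $c(y)$ occupy $O(d\log^2\ell)$ bits and determine all Hamming distances. Every median graph is the graph of legal labellings of a HEX graph [2]. Consequently, median graphs with $N$ vertices and dimension $d$ have exact distance labels of $O(d\log^2N)$ bits. For fixed $d$ this improves the $O(\log^3N)$ bounds of [3, 8].

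## 7 Conclusion

For Hamming loss on any HEX graph, convex training followed by labelwise thresholding can be both logically sound and Bayes consistent in a dimension nearly linear in the width of the targets. Labelwise convex margin losses of affine scores cannot be consistent below full rank. The low rank approach of [19] can therefore be made consistent, provided that the training loss continues to couple the labels.

Two quantitative questions remain. One logarithmic factor separates our upper and lower bounds for exact surrogates on deep hierarchies. We also do not know whether an affine decoder that is always legal can have a polynomial regret constant for an exact surrogate of dimension $d\,\mathrm{polylog}\,\ell$ at every depth.
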